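\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\hY}{\hat{Y}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\disc}{\mathrm{disc}}
\newcommand{\HC}{\mathcal{H}}
\newcommand{\Rad}{\mathfrak{R}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\renewcommand{\tilde}{\widetilde}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\title{\textbf{Fair Learning from Privatized Attributes:\\ A Short Proof and a Correction}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A learner that sees only randomized reports of a protected attribute can still train a classifier that nearly satisfies equalized odds. Mozannar, Ohannessian and Srebro gave a two-step procedure for this task, and their main theorem bounds its discrimination and its error. We give a short, self-contained analysis of the procedure. It yields their discrimination bound at every privacy level $\epsilon$. It yields their error bound whenever $\epsilon\ge 2p$, where $p$ is the mass of the rarest label--group pair. A restriction of this order is necessary: the published error bound is false for $\epsilon\le 10^{-4}p$. We prove a corrected bound for all $\epsilon$, and show that no learner meeting the discrimination bound can avoid its $\epsilon^{-2}$ growth.
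\end{abstract}

\section{Introduction}

A lender may have to show that its decisions treat racial groups alike while being barred from recording anyone's race. Mozannar, Ohannessian and Srebro \cite{MOS20} proposed that each individual release a locally private version $Z$ of the protected attribute $A$. Their learner first fits a predictor that is nearly fair with respect to $Z$. It then corrects this predictor on fresh data, again using only $Z$, so that it becomes nearly fair with respect to $A$. Their Theorem 1 states that the final discrimination does not depend on the complexity of the hypothesis class, and that privacy multiplies the excess error by a factor of order $1/\epsilon$.

The published proof passes through seven lemmas, an entrywise analysis of the inverse of a distribution-dependent matrix, and two further lemmas from \cite{WGOS17}. One of the latter is applied outside its hypotheses, and the theorem turns out to be false under very strong privacy. We therefore cannot prove it exactly as printed. Using only textbook concentration inequalities, we prove it down to the order of $\epsilon$ at which it fails, and we correct it below that point.

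\begin{itemize}
\item We replace the matrix analysis by one scalar identity, and the analysis of the ratio estimators by one bound on a table of frequencies. (Section \ref{sec:audit})
\item We construct an exactly fair correction that uses only $Z$, and deduce both guarantees. For $\epsilon\ge2p$ our error bound is smaller than the published one. (Section \ref{sec:learn})
\item We show that the threshold $2p$ has the right order, and that no other algorithm satisfies the published statement. These examples play no part in the proof of the guarantees. (Section \ref{sec:disc})
\end{itemize}

Privacy is paid for twice: $Z$ is a weak instrument for detecting discrimination, and an equally weak one for removing it. The published error bound accounts only for the first effect.

\section{Related Work}

Equalized odds and its post-processing program are due to \cite{HPS16}. The two-step scheme comes from \cite{WGOS17}, as does the plan of comparing its output with an exactly fair correction of the first-step predictor. Like \cite{MOS20}, we follow that plan. The first step is the reduction of \cite{ABDLW18}, and our Lemma \ref{lem:step1} includes a condensed form of their saddle-point argument.

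We know of no proof of the theorem other than the one in \cite{MOS20}. For two groups, \cite[Theorem 2]{LZMV19} showed that attribute noise rescales a fairness gap exactly, and \cite{MOS20} has the same identity. Lemma \ref{lem:id} is a version for any number of groups. It compares each group with the overall rate, which is how \cite{ABDLW18} write their constraints; \cite{LZMV19} also note that such constraints are noise-invariant. Post-processing with noisy attributes is studied in \cite{AKM20}, with the true attribute available for prediction. Our second counterexample uses Assouad's hypercube method \cite{Tsy09}.

\section{Problem Formulation}

Let $X$ be the features, $Y\in\{0,1\}$ the label and $A\in\{0,\dots,k-1\}$ the protected attribute, with $k\ge2$. Randomized response at level $\epsilon>0$ releases $Z$ with
\begin{equation}\label{eq:rr}
\bP(Z=z\mid X,Y,A)=\rho\,(\tau+\bI\{A=z\}),\qquad \tau=\frac1{e^\epsilon-1},\quad \rho=\frac1{1+k\tau}.
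\end{equation}
The learner receives $n$ i.i.d.\ copies of $(X,Y,Z)$, split into halves $S_1$ and $S_2$. Write $\P_{ya}=\bP(Y=y,A=a)$ and $\Q_{yz}=\bP(Y=y,Z=z)$, with minima $p>0$ and $p_Z$. Then $p\le p_Z\le 1/(2k)$. Put
\[
C=1+(k-1)\tau=\frac{k-2+e^\epsilon}{e^\epsilon-1},\qquad \kappa=1+\frac\tau p,\qquad\text{so that}\quad \frac1\rho\le\min\{2C,\kappa\}.
\]
Let $\Pi$ be the symmetric $k\times k$ matrix of the channel \eqref{eq:rr}. It fixes constant vectors and multiplies vectors with zero sum by $\rho$. Hence
\begin{equation}\label{eq:inv}
(\Pi^{-1}v)_a=Cv_a-\tau\sum_{z\ne a}v_z,\qquad \|\Pi^{-1}\|_{\infty\to\infty}=2C-1,\qquad \|\Pi^{-1}\|_{2\to2}=1/\rho .
\end{equation}

For a possibly randomized binary predictor $\hY$, define the rates
\[
\mu_y=\bP(\hY=1\mid Y=y),\quad \gamma_{ya}=\bP(\hY=1\mid Y=y,A=a),\quad q_{yz}=\bP(\hY=1\mid Y=y,Z=z).
\]
Its error and its discrimination are
\[
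\err(\hY)=\bP(Y=0)\,\mu_0+\bP(Y=1)(1-\mu_1),\qquad \disc(\hY)=\max_{y,a}|\gamma_{ya}-\gamma_{y0}|.
\]
A superscript $S_1$ marks an empirical value. Let $\HC$ be a class of binary functions of $X$, and $\Delta_\HC$ the set of their mixtures. Let $Y^*$ minimize the error over the members of $\Delta_\HC$ with zero discrimination.

The Rademacher complexity is applied in \cite{MOS20} to several conditional laws of $X$, so we take its distribution-free form, $\Rad_N(\HC)=\sup_{x_1,\dots,x_N}\bE_\sigma\sup_{h\in\HC}\frac1N\sum_i\sigma_ih(x_i)$, with $N$ rounded up. It is non-increasing in $N$, because an average is the mean of its leave-one-out averages. For $\delta\in(0,1/2)$ set
\[
R=\Rad_{np/4}(\HC),\qquad w=\sqrt{\frac{2\log(64k/\delta)}{np}},\qquad \tilde\alpha_n=\frac{4kC^2}{p^2}\sqrt{\frac{\log(64/\delta)}{2n}} .
\]

\paragraph{The published claim.} Let $\tilde Y$ be the output of the procedure recalled in Section \ref{sec:learn}, which has a parameter $B>0$. Theorem 1 of \cite{MOS20} asserts that if $n\ge16\log(8k/\delta)/p$, then with probability at least $1-\delta$,
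\begin{align}
\disc(\tilde Y)&\le 2\tilde\alpha_n, \tag{D}\label{eq:D}\\
\err(\tilde Y)&\le\err(Y^*)+\frac{5C}{p^2}\Big(\frac2B+10R+18kw\Big). \tag{E}\label{eq:E}
\end{align}

\section{Auditing through the Privatized Attribute}\label{sec:audit}

In this section $\hY$ is a fixed function of $X$ and of independent randomness. Once its rates are centered at $\mu_y$, privatization acts on each group separately.

\begin{lemma}\label{lem:id}
For all $y$ and $a$,
\[
\gamma_{ya}-\mu_y=\Big(1+\frac{\tau\,\bP(Y=y)}{\P_{ya}}\Big)(q_{ya}-\mu_y).
\]
The factor on the right lies in $[1,\kappa]$.
\end{lemma}
\begin{proof}
By \eqref{eq:rr}, $\bE[\phi\,\bI\{Z=a\}]=\rho\,\bE[\phi\,\bI\{A=a\}]+\rho\tau\,\bE\phi$ for any function $\phi$ of $(\hY,Y)$. The choice $\phi=(\hY-\mu_y)\bI\{Y=y\}$ has mean zero and gives $\Q_{ya}(q_{ya}-\mu_y)=\rho\P_{ya}(\gamma_{ya}-\mu_y)$. The choice $\phi=\bI\{Y=y\}$ gives $\Q_{ya}=\rho\P_{ya}+\rho\tau\bP(Y=y)$.
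\end{proof}

A \emph{derived predictor} is a family $f=(f_z)$ of affine maps from $[0,1]$ to itself. It outputs $1$ with probability $f_Z(\hY)$. On average over $Z$, group $a$ receives the map $g_a$, where $g=\Pi f$. With $T(\hat y,y,a)=\bP(\hY=\hat y,Y=y,A=a)$, we therefore have
\begin{equation}\label{eq:derived}
\gamma_{ya}(f)=g_a\big(\gamma_{ya}(\hY)\big),\qquad \err(f)=\sum_{\hat y,y,a}T(\hat y,y,a)\,|y-g_a(\hat y)|.
\end{equation}

The estimators of \cite{MOS20} can be described as follows. Form the table of frequencies of $(\hY,Y,Z)$ on $S_2$, and apply $\Pi^{-1}$ in the last coordinate to get $\tilde T$. Estimate $\gamma_{ya}(\hY)$ by
\[
\tilde\gamma_{ya}=\frac{\tilde T(1,y,a)}{\tilde T(0,y,a)+\tilde T(1,y,a)},
\]
with an arbitrary value if the denominator vanishes. Finally, project $\tilde T$ onto the probability simplex and each $\tilde\gamma_{ya}$ onto $[0,1]$. Substituting the results in \eqref{eq:derived} defines $\tilde\err(f)$ and $\tilde\disc(f)$.\footnote{Our $\tilde\gamma_{ya}$ is their $\hat G^{-1}_aq^S_{y,\cdot}$ written out. Up to an additive constant, $\tilde\err$ is their second-step objective, with the de-noised table constructed in their appendix. We read their projection of the rates as acting on each pair $(1-\tilde\gamma_{ya},\tilde\gamma_{ya})$.}

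\begin{lemma}\label{lem:est}
With probability at least $1-\delta/4$ over $S_2$, every derived predictor $f$ satisfies
\[
|\tilde\err(f)-\err(f)|\le2\kappa w,\qquad |\tilde\disc(f)-\disc(f)|\le\tilde\alpha_n .
\]
\end{lemma}
\begin{proof}
The frequency table is an average of $m=n/2$ i.i.d.\ probability vectors. Its Euclidean distance from its mean has second moment at most $1/m$, and changes by at most $\sqrt2/m$ when one sample changes. By McDiarmid's inequality, this distance exceeds $(1+\sqrt t)/\sqrt m$ with probability at most $e^{-t}$. Take $t=\log(4/\delta)$ and use $(1+\sqrt t)^2\le2(1+t)$. By \eqref{eq:inv}, with probability at least $1-\delta/4$,
\[
\|\tilde T-T\|_2\le r:=\frac2\rho\sqrt{\frac{\log(64/\delta)}n}.
\]
Projection does not increase this distance. The table has $4k$ entries, so Cauchy--Schwarz gives $|\tilde\err(f)-\err(f)|\le2\sqrt k\,r$. This is at most $2\kappa w$, because $1/\rho\le\kappa$ and $k\le1/(2p)$.

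Now fix $y,a$ and put $e_i=(\tilde T-T)(i,y,a)$. If $r\le p/4$, then
\[
|\tilde\gamma_{ya}-\gamma_{ya}|=\frac{|(1-\gamma_{ya})e_1-\gamma_{ya}e_0|}{\P_{ya}+e_0+e_1}\le\frac{2r}p .
\]
After projection onto $[0,1]$ this bound persists, and it holds trivially if $r>p/4$. Each $g_a$ is $1$-Lipschitz, so $|\tilde\disc(f)-\disc(f)|\le4r/p$. This is at most $\tilde\alpha_n$, because $1/\rho\le2C$ and $k/p\ge8$.
\end{proof}

\section{Learning in Two Steps}\label{sec:learn}

\subsection{Step 1: Near-Fairness with respect to $Z$}

For $Q\in\Delta_\HC$ let $G(Q)=\max_{y,z}|q^{S_1}_{yz}(Q)-q^{S_1}_{y0}(Q)|$. The first step minimizes $\err^{S_1}(Q)$ subject to the linear constraints that make up $G(Q)\le\alpha_n$. We allow any tolerance
\begin{equation}\label{eq:alpha}
\alpha_n=\sqrt{\frac{8\ell}{np_Z}},\qquad \tfrac12\log(16k/\delta)\le\ell\le\log(64k/\delta).
\end{equation}
The proof in \cite{MOS20} uses $\ell=\log(64k/\delta)$. The statement of their theorem drops the $k$ and prints $\ell=\log(64/\delta)$. That value also satisfies \eqref{eq:alpha} when $k\le256/\delta$, but it cannot work for all $k$ (Appendix \ref{app:alpha}).

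Let $L(Q,\lambda)$ be the Lagrangian of this program, with $\lambda\ge0$ and $\|\lambda\|_1\le B$, and let $\vartheta=\Rad_{n/2}(\HC)+\sqrt{\log(8/\delta)/n}$. The step returns a $\vartheta$-approximate saddle point $(\hY,\hat\lambda)$.\footnote{The exponentiated gradient algorithm finds one in $O(B^2\vartheta^{-2}\log k)$ rounds \cite[Theorem 1]{ABDLW18}. This count is quoted without the factor $B^2$ in Lemma 2 of \cite{MOS20}. Their analysis, like ours, uses only the saddle-point property.} This means that $L(\hY,\lambda)-\vartheta\le L(\hY,\hat\lambda)\le L(Q,\hat\lambda)+\vartheta$ for all $Q$ and $\lambda$. Take $\lambda$ to put mass $B$ on the most violated constraint, or $\lambda=0$ if none is violated. We get
\begin{equation}\label{eq:saddle}
\err^{S_1}(\hY)+B\,\big(G(\hY)-\alpha_n\big)_+\le\err^{S_1}(Q)+2\vartheta\qquad\text{whenever }G(Q)\le\alpha_n.
\end{equation}

\begin{lemma}\label{lem:step1}
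Let $n\ge16\log(8k/\delta)/p$ and $\Lambda=2/B+2R+3w$. With probability at least $1-3\delta/4$ over $S_1$,
\[
\err(\hY)\le\err(Y^*)+6R+3w,\qquad \max_{y,a}|\gamma_{ya}(\hY)-\mu_y(\hY)|\le2\kappa\Lambda .
\]
\end{lemma}
\begin{proof}
Put $u=2R+w$, and note that $2\vartheta\le u$ and $\alpha_n\le2w$. We may assume $u\le1$, since otherwise both claims are trivial. We discard three events, each of probability at most $\delta/4$, to obtain the following.

(a) \emph{Each cell $\{Y=y,Z=z\}$ contains at least $np_Z/4$ points of $S_1$.} By Chernoff's bound, a given cell fails with probability at most $e^{-np_Z/16}\le\delta/(8k)$. When treating rates below, we condition on values $(y_i,z_i)$ for which (a) holds. The $x_i$ are then independent, and identically distributed within each cell.

(b) \emph{Uniformly over $\Delta_\HC$, the error and the $2k$ rates $q_{yz}$ are within $u$ of their empirical values.} For $N$ i.i.d.\ points, the Rademacher bound \cite[Theorem 3.3]{MRT18} puts all empirical means within $2\Rad_N(\HC)+\sqrt{t/(2N)}$ of their expectations, except with probability $2e^{-t}$. It passes to mixtures by linearity. It also applies to the losses $y+(1-2y)h(x)$, which have the same complexity. Use it $2k+1$ times, with $N\ge np/4$ and $t=\log(64k/\delta)$.

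(c) \emph{$G(Y^*)\le\alpha_n$.} By Lemma \ref{lem:id}, each difference $q^{S_1}_{yz}(Y^*)-q^{S_1}_{y0}(Y^*)$ has mean zero. By Hoeffding's inequality, its absolute value exceeds $\alpha_n$ with probability at most $2e^{-\alpha_n^2np_Z/4}=2e^{-2\ell}\le\delta/(8k)$.

By (c) we may take $Q=Y^*$ in \eqref{eq:saddle}. With (b), this gives $\err(\hY)\le\err(Y^*)+3u$. It also gives $G(\hY)\le\alpha_n+(1+u)/B\le2w+2/B$. Hence, by (b), the rates $q_{yz}(\hY)$ for a fixed $y$ differ from one another by at most $2G(\hY)+2u\le2\Lambda$. Since $\mu_y$ is a weighted average of these rates, $|q_{yz}-\mu_y|\le2\Lambda$. Lemma \ref{lem:id} finishes the proof.
\end{proof}

\subsection{Step 2: Correcting with $Z$ to Be Fair for $A$}

The second step solves a linear program over the predictors derived from $\hY$:
\[
\tilde Y\in\arg\min_f\big\{\tilde\err(f)\ :\ \tilde\disc(f)\le\tilde\alpha_n\big\}.
\]
We need one good feasible point. We first choose the maps $g_a$ that we would apply if $A$ were known. We leave enough margin that $\Pi^{-1}g$ still consists of probabilities.

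\begin{lemma}\label{lem:repair}
If $|\gamma_{ya}(\hY)-\mu_y(\hY)|\le d$ for all $y,a$, then some derived predictor $f$ has
\[
\disc(f)=0,\qquad \err(f)\le\err(\hY)+(4C-2)\,d .
\]
\end{lemma}
\begin{proof}
Let $s=(2C-1)d\ge d$. A coin with bias $(\mu_0+\mu_1)/2$ has zero discrimination and error $\err(\hY)+(\mu_1-\mu_0)/2$. This settles the case $\mu_1-\mu_0\le4s$.

Otherwise put $t_0=\mu_0+s$ and $t_1=\mu_1-s$, so that $\gamma_{0a}\le t_0<t_1\le\gamma_{1a}$. Let $g_a$ be the affine map with $g_a(\gamma_{ya})=t_y$ for $y=0,1$. Its slope is in $(0,1]$, so $|g_a(\mu_y)-t_y|\le d$. Define affine maps by $f=\Pi^{-1}g$. Since $\Pi^{-1}$ fixes constants, \eqref{eq:inv} gives $|f_z(\mu_y)-t_y|\le s$. Therefore
\[
\mu_0\le f_z(\mu_0)\le\mu_0+2s<\mu_1-2s\le f_z(\mu_1)\le\mu_1 .
\]
So $f_z$ has slope in $(0,1]$, whence $f_z(0)\ge f_z(\mu_0)-\mu_0\ge0$ and $f_z(1)\le f_z(\mu_1)+1-\mu_1\le1$. Thus $f$ is a derived predictor. By \eqref{eq:derived} its rates are $t_0,t_1$ in every group, so $\disc(f)=0$ and $\err(f)=\err(\hY)+s$.
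\end{proof}

\begin{theorem}\label{thm:main}
Fix any class $\HC$, any distribution of $(X,A,Y)$, any $\epsilon,B>0$ and any $\delta\in(0,1/2)$. Let $n\ge16\log(8k/\delta)/p$, and let $\alpha_n$ satisfy \eqref{eq:alpha}. With probability at least $1-\delta$, the two-step predictor satisfies \eqref{eq:D} and
\begin{equation}\label{eq:main}
\err(\tilde Y)\le\err(Y^*)+8C\kappa\Big(\frac2B+2R+3w\Big).
\end{equation}
If $\epsilon\ge2p$, and in particular if $\epsilon\ge1/k$, then \eqref{eq:main} implies \eqref{eq:E}.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:step1}, and then Lemma \ref{lem:est} conditionally on $S_1$. Both conclusions hold with probability at least $1-\delta$. Take $f$ from Lemma \ref{lem:repair} with $d=2\kappa\Lambda$. By Lemma \ref{lem:est}, $f$ is feasible for the second step, and every feasible point has discrimination at most $2\tilde\alpha_n$. This proves \eqref{eq:D}. Since $\tilde\err(\tilde Y)\le\tilde\err(f)$,
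\[
\err(\tilde Y)\le\err(f)+4\kappa w\le\err(Y^*)+(8C-4)\kappa\Lambda+(6R+3w+4\kappa w).
\]
The last bracket is at most $4\kappa\Lambda$, which proves \eqref{eq:main}. Finally, if $\epsilon\ge2p$ then $\tau\le1/\epsilon\le1/(2p)$. As $p\le1/4$, we get $8\kappa\le8+4/p^2\le5/p^2$.
\end{proof}

The last computation shows, more generally, that \eqref{eq:E} holds for every $\epsilon$ once its excess term is multiplied by $\max\{1,2p/\epsilon\}$. As $\epsilon\to\infty$, the coefficient $8C\kappa$ tends to $8$, while the published coefficient tends to $5/p^2$.

\section{Discussion and Limits}\label{sec:disc}

Can the condition on $\epsilon$ be removed? The published proof invokes Lemma 4 of \cite{WGOS17}, which provides a fair correction with error at most $\err(\hY)+\disc(\hY)$. That lemma concerns corrections that see $A$. A correction that sees only $Z$ has $g_a-g_{a'}=\rho(f_a-f_{a'})$, so its treatment of two groups can differ by at most $\rho$. This is the source of the factor $C$ in Lemma \ref{lem:repair}.

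\paragraph{The threshold has the right order.} For every value of $p$, the published claim fails once $\epsilon$ is a small constant multiple of $p$.

\begin{proposition}\label{prop:false}
Let $k=2$, $p\in(0,1/4]$ and $\epsilon\le10^{-4}p$. There are a distribution with $\min_{y,a}\P_{ya}=p$, a class of two hypotheses and a value of $B$ with the following property. For every fixed $\delta$, the probability that the procedure of \cite{MOS20} satisfies both \eqref{eq:D} and \eqref{eq:E} tends to $0$ as $n\to\infty$.
\end{proposition}

In the example, the first step selects a nearly perfect hypothesis whose discrimination $2\epsilon$ is barely visible through $Z$. Every fair predictor derived from it has error at least $3/8$, while $\err(Y^*)=1/4$. The proof is in Appendix \ref{app:false}.

\paragraph{Other learners.} Neither a larger $B$ nor a different algorithm restores the claim.

\begin{proposition}\label{prop:any}
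Let $k=2$, $p=1/4$, let $\epsilon$ be sufficiently small, and let $C^2\le B\le\infty$. No rule that maps $n$ samples of $(X,Y,Z)$ to a randomized function of $(X,Z)$ satisfies \eqref{eq:D} and \eqref{eq:E} with probability $1-\delta$ for all classes, all distributions with $\min_{y,a}\P_{ya}=p$, and all admissible $n,\delta$.
\end{proposition}

The proof, in Appendix \ref{app:any}, shows that \eqref{eq:D} can force a constant excess error when $R=O(\epsilon^2)$. So the coefficient of $R$ must grow like $\epsilon^{-2}$, as it does in \eqref{eq:main}.

\paragraph{Predicting with the true attribute.} Suppose that training sees only $Z$ but the final rule may be applied to $A$. The second step then ranges over all affine maps $g_a:[0,1]\to[0,1]$. Lemmas \ref{lem:est} and \ref{lem:step1} are unchanged. Lemma \ref{lem:repair} holds with the identity in place of $\Pi$ and $1$ in place of $C$. The excess error is then at most $8\kappa\Lambda$, and $8\kappa\le8C/p\le5C/p^2$. In this setting \eqref{eq:D} and \eqref{eq:E} hold for every $\epsilon$.

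\section{Conclusion}

Besides standard concentration, the analysis of the two-step procedure needs two facts. Randomized response rescales each centered rate, and a fair correction with enough margin can be carried out through the privatized attribute. Together they give the guarantees of \cite{MOS20} for $\epsilon\ge2p$ and a corrected error bound for all $\epsilon$. Each fact costs a factor of order $1/\epsilon$, and both factors are necessary. We have not determined the optimal joint dependence on $p$, $k$ and $\epsilon$.

\appendix
\section{Deferred Proofs of the Counterexamples}

In all three examples $Y$ is uniform, so every predictor has error $\frac12-\frac12(\mu_1-\mu_0)$. For a finite class, Massart's lemma \cite{MRT18} gives $\Rad_N(\HC)\le\sqrt{2\log|\HC|/N}$. For $k=2$ we have $\rho=\tanh(\epsilon/2)\le\epsilon/2$ and $1/(2\rho)\le C\le1/\rho$.

\subsection{Proposition \ref{prop:false}}\label{app:false}
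\begin{proof}
Let $A$ be independent of $Y$, with $\bP(A=1)=2p$. Let $X$ have two binary coordinates, and let $h_1,h_2$ return them. The first coordinate equals $Y$, except that when $Y=A=1$ it is $0$ with probability $2\epsilon$. The second is $Y$ flipped independently with probability $1/4$. The only fair mixture is $h_2$, so $\err(Y^*)=1/4$.

Take $B=1/(50\epsilon^2p)$. Since $C\le2/\epsilon$, the right side of \eqref{eq:E} tends to
\[
\frac14+\frac{500\,C\epsilon^2}{p}\le\frac14+\frac{1000\,\epsilon}p\le0.35 .
\]

\textbf{Step 1:} \emph{The first step returns $h_1$.} We have $q_{0z}(h_1)=0$ and $q_{1z}(h_1)=1-2\epsilon\,\bP(A=1\mid Z=z)$. The last probability lies in $[2pe^{-\epsilon},2pe^{\epsilon}]$. Hence $G(h_1)$ converges in probability to a limit of at most $4\epsilon p(e^\epsilon-e^{-\epsilon})\le9\epsilon^2p$, while $G(h_2)\to0$. Uniformly in $\lambda$,
\[
L(h_2,\lambda)-L(h_1,\lambda)\ge\err^{S_1}(h_2)-\err^{S_1}(h_1)-B\big(G(h_1)+G(h_2)\big)\ge\tfrac14-2\epsilon p-\tfrac9{50}-o_P(1).
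\]
So with probability tending to $1$, $h_1$ is the unique best response to every $\lambda$. The algorithm of \cite{MOS20} outputs an average of best responses. It therefore returns $h_1$, whatever the number of rounds.

\textbf{Step 2:} \emph{Correcting $h_1$ is expensive.} Let $f$ be derived from $h_1$, with $\disc(f)\le\xi$. Let $m$ be the slope of $g_1$. By \eqref{eq:derived}, $\gamma_{10}(f)=g_0(1)$ and $\gamma_{11}(f)=g_1(1)-2\epsilon m$. Since $|g_0(1)-g_1(1)|\le\rho\le\epsilon/2$, we get $|m|\le\frac14+\frac{\xi}{2\epsilon}$. Also
\[
\mu_1(f)-\mu_0(f)\le\gamma_{11}(f)-\gamma_{01}(f)+2\xi\le|m|+2\xi .
\]
Thus $\err(f)\ge\frac38-\frac\xi{4\epsilon}-\xi$. Under \eqref{eq:D} we may take $\xi=2\tilde\alpha_n\to0$, and then \eqref{eq:E} fails for large $n$.
\end{proof}

\subsection{Proposition \ref{prop:any}}\label{app:any}
\begin{proof}
Suppose that such a rule exists. Fix a small $\epsilon$, take $\delta=1/n$ and let $n\to\infty$.

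\textbf{Step 1:} \emph{The instances.} Encode $A$ and $Z$ as signs, so that $\bE[Z\mid X,Y,A]=\rho A$. Put $\beta=8\rho$, $D=\lceil16n\rho^2\beta^2\rceil$ and $U=\{1,\dots,D\}\times\{\pm1\}$. The feature space is $U\cup\{\star\}$. Each $\sigma\in\{\pm1\}^D$ defines a distribution as follows.

Given $Y=0$, $X$ is uniform on $U$ and $A$ is an independent uniform sign. Given $Y=1$, $X=\star$ with probability $1/2$, and otherwise $X$ is uniform on $U$. In this case the conditional mean of $A$ is $b(X)$, where
\[
b(\star)=\beta,\qquad b(j,s)=-\beta(1+\sigma_js).
\]
Since $\bE[b(X)\mid Y=1]=0$, all $\P_{ya}$ equal $1/4$.

Let $\HC$ consist of the $2^D$ functions given by $h_\sigma(\star)=1$ and $h_\sigma(j,s)=\bI\{s=\sigma_j\}$. Under distribution $\sigma$, $h_\sigma$ has error $3/8$. It is fair because $\bE[h_\sigma b\mid Y=1]=0$. Moreover $R\le5\sqrt{D/n}\to160\rho^2$. Draw $\sigma$ uniformly. The assumed guarantees give
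\begin{equation}\label{eq:assumed}
\bE\,\disc(\tilde Y)\to0,\qquad \limsup_n\bE\,\err(\tilde Y)\le\tfrac38+80C\Big(\frac2{C^2}+1600\rho^2\Big)=\tfrac38+O(\rho).
\end{equation}

\textbf{Step 2:} \emph{A fair and accurate predictor must correlate with $\sigma$.} Write the probability that $\tilde Y$ outputs $1$ on $(x,z)$ as $\varphi(x)+z\psi(x)$, with $0\le\varphi\le1$ and $|\psi|\le1/2$. Let $m$ be $\varphi(\star)$ minus the average of $\varphi$ over $U$. Let $c$ be the average of $\sigma_js\,\varphi(j,s)$ over $U$. Then
\begin{align*}
\disc(\tilde Y)&\ge\gamma_{1,+}-\gamma_{1,-}=2\,\bE[\varphi b+\rho\psi\mid Y=1]\ge\beta(m-c)-\rho,\\
\mu_1-\mu_0&=m/2+\rho\,\bE[\psi b\mid Y=1]\le m/2+\rho\beta .
\end{align*}
Eliminating $m$ gives
\begin{equation}\label{eq:corr}
\err(\tilde Y)\ge\frac12-\frac1{32}-\frac c4-\frac{\disc(\tilde Y)}{4\beta}-4\rho^2 .
\end{equation}

\textbf{Step 3:} \emph{The sample reveals little about $\sigma$.} Flipping $\sigma_j$ changes only the conditional law of $Z$ on the event $\{Y=1,\ X\in\{j\}\times\{\pm1\}\}$, which has probability $1/(4D)$. There the mean of $Z$ moves between $0$ and $-2\rho\beta$. The KL divergence between signs with means $v$ and $v'$ is at most their $\chi^2$ divergence $(v-v')^2/(1-v'^2)$. For small $\rho$ this is at most $8\rho^2\beta^2$. The two laws of the whole sample thus have KL divergence at most $2n\rho^2\beta^2/D\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

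Now $c=\frac1D\sum_j\sigma_jF_j$, where $F_j=\frac12(\varphi(j,1)-\varphi(j,-1))$ ranges over an interval of length $1$. Flipping $\sigma_j$ changes the expectation of $F_j$ by at most $1/4$. Hence $\bE[\sigma_jF_j]\le1/8$, and so $\bE c\le1/8$. By \eqref{eq:corr}, $\liminf_n\bE\,\err(\tilde Y)\ge\frac7{16}-4\rho^2$. This contradicts \eqref{eq:assumed} when $\rho$ is small.
\end{proof}

\subsection{The Tolerance of the First Step}\label{app:alpha}

We check that the printed value $\ell=\log(64/\delta)$ fails for large $k$, even when $\epsilon=1$. Let $A$ be uniform and independent of $(X,Y)$. Let $X$ be $Y$ flipped with probability $1/4$. Let $\HC$ consist of $h(x)=x$ and the constant $0$, so that $\err(Y^*)=1/4$. Fix $\delta$ and $k$, take $B=n$, and let $n\to\infty$. The right side of \eqref{eq:E} tends to $1/4$.

By the central limit theorem, $G(h)/\alpha_n$ converges in law to $c_\delta\max_{y,z}|\zeta_{yz}-\zeta_{y0}|$. Here the $\zeta_{yz}$ are independent standard normals, and $c_\delta>0$ does not depend on $k$. So for large $k$ and then large $n$, we have $G(h)\ge10\alpha_n$ with probability at least $0.9$.

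Taking $Q$ to be the constant $0$ in \eqref{eq:saddle} gives $G(\hY)\le\alpha_n+O(1/n)\le2\alpha_n$. On the event above, $\hY$ therefore puts weight at most $1/5$ on $h$. Since $Z$ is independent of $(\hY,Y)$, every derived predictor then has $\mu_1-\mu_0\le1/10$. Its error is at least $0.45$, so \eqref{eq:E} fails.

\end{document}
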